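# THE PRICE OF AN UNKNOWN ACTIVE SET FOR DETERMINISTIC MATRIX-FREE METHODS IN LINEARLY CONSTRAINED BILEVEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study deterministic methods for linearly constrained bilevel optimization that access the constraint matrix and the lower-level Hessian only through matrix–vector products. Our problems have smooth objectives, a strongly convex lower level, a bounded constraint matrix and bounded multipliers. Linear independence of the active constraints and strict complementarity hold everywhere, with no quantitative margin, and the dimension is unrestricted. We prove that finding an $\epsilon$-stationary point requires $\Omega(\epsilon^{-11/3})$ queries, and we give a method that matches this bound up to logarithmic factors. If the active set is supplied, the complexity drops to $\tilde\Theta(\epsilon^{-3})$. Hence the $O(\epsilon^{-2})$ iteration bound of the implicit gradient method cannot be turned into a bound on matrix–vector products, and its assumption of a known active set hides a polynomial cost.

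*Index Terms–* constrained bilevel optimization, lower bounds, active set

## 1. INTRODUCTION

In a bilevel problem, an *upper-level (UL)* objective is evaluated at the solution of a *lower-level (LL)* problem. We consider

$$\min_{x}\ \{F(x):=f(x,y^*(x))\},\tag{1a}$$

$$y^*(x)=\arg\min_{y}\{g(x,y)\mid Ay\le b\},\tag{1b}$$

where $g$ is strongly convex in $y$. The goal is an *$\epsilon$-stationary point*, that is, an $x$ with $\|\nabla F(x)\|\le\epsilon$.

Tsaknakis, Khanduri and Hong [1] showed that, under strict complementarity, implicit gradient descent finds such a point in $O(\epsilon^{-2})$ iterations. The constants listed in their theorem do not involve $A$. Their algorithm IG-AL treats (1b) by an augmented Lagrangian method, so that its LL updates use products with $A$ and $A^T$ in place of projections. Their analysis also requires each approximate LL solution to have the exact active set.

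This raises two questions. Can the $\epsilon^{-2}$ rate survive when the products are counted? Can the active-set requirement be removed at no cost? The second looks plausible, because the assumptions of [1] force the active set to be the same for all $x$. We show that for deterministic methods both answers are negative, and we find the correct exponents.

**Prior Works.** For an unconstrained LL problem, $O(\epsilon^{-2})$ implicit gradients suffice [2]. For linear equalities, Kornowski et al. [3] obtain $\tilde O(\epsilon^{-2})$ gradient calls, with constants that depend on the inverse of the KKT matrix. Inequalities without strict complementarity are treated in [3–6], through Goldstein stationarity or smoothed objectives. The dimension-free rate in [3] uses exact multipliers, [5] retains the exact active-set assumption, and [6] solves linear systems built from $A$. The regularity assumptions themselves are examined in [7].

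The deterministic lower bounds for smooth nonconvex problems [8], for bilevel problems with an unconstrained LL [9], and for affinely constrained nonconvex problems [10] have order $\epsilon^{-2}$, multiplied in [9, 10] by condition numbers. Matrix–vector lower bounds for convex problems appear in [11, 12]. We know of no earlier result that separates known from unknown active sets in bilevel optimization, or that gives either of the rates below.

**Contributions.** For deterministic methods, in unrestricted dimension and under Assumptions 1 and 2, we prove the following query bounds.

| Active set | Lower bound | Upper bound |
|---|---|---|
| unknown | $\Omega(\epsilon^{-11/3})$ | $\tilde O(\epsilon^{-11/3})$ |
| given | $\Omega(\epsilon^{-3})$ | $\tilde O(\epsilon^{-3})$ |

The main result is the $\epsilon^{-11/3}$ lower bound. Its new ingredient is a family of *decoy* constraints. They are never active, but they coincide with active constraints on the subspace explored so far. Although the active set is fixed, a method must pay $\epsilon^{-2}$ queries on each of $\epsilon^{-5/3}$ occasions to learn more of it.

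We use several known tools. The lower bound uses resisting oracles [11–13], a variant of the chain function of [8], gates in the spirit of [14], vertex rounding [15] and barycentric spanners [16]. The algorithms borrow finite-difference implicit gradients [3, 17], online correction of a model after failed steps [18], and nested refresh schedules [19].

### 1.1. Oracle Model

A *query* $(x,y,d,\lambda)$ returns

$$f,\ g,\ \nabla f,\ \nabla g\ \text{ at }(x,y),\qquad \nabla^2g(x,y)\,d,\qquad Ay,\qquad A^T\lambda .$$

A method knows $b$, the dimensions, $\epsilon$ and the constant $C$ below. Its queries and output are arbitrary deterministic functions of earlier answers. There is no linear-span restriction. The model covers IG-AL with any deterministic stopping and active-set rules based on these answers, provided its linear systems are solved through products.

## 2. THE LOWER BOUND AND ANALYSIS

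### 2.1. Implicit Gradient

**Assumption 1** (as in [1]). *The function $f$ is $C^1$, and $g$ is $C^2$ and strongly convex in $y$. Problem (1b) is feasible. For every $x$, the rows of $A$ that are active at $y^*(x)$ are linearly independent, and their entries in the multiplier vector $\lambda^*(x)$ are positive.*

**Assumption 2.** *For a constant $C$:*

1. *$\nabla^2_{yy}g\succeq I/C$, and $\|\nabla_yf\|,\|\nabla^2_{yy}g\|,\|\nabla^2_{xy}g\|\le C$;*
2. *$\nabla f$, $\nabla^2_{yy}g$ and $\nabla^2_{xy}g$ are $C$-Lipschitz in $(x,y)$;*
3. *$\|A\|\le C$, and $\|\lambda^*(x)\|\le C$ for all $x$;*
4. *$\|y^*(0)\|\le C$ and $F(0)-\inf F\le C$.*

Let $\mathcal P(C)$ denote this class. Constants in $O(\cdot)$ depend only on $C$, and $\tilde O$ also hides powers of $\log(1/\epsilon)$.

**Remark 1.** By Lemma 1, every problem in $\mathcal P(C)$ satisfies both assumptions of [1], so our lower bounds apply in that setting. Our upper bounds use the additional conditions, namely smoothness in $x$ and items 3 and 4.

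Write $H(x)$, $B(x)$ and $c(x)$ for $\nabla^2_{yy}g$, the $x$-Jacobian of $\nabla_yg$, and $\nabla_yf$, all at $(x,y^*(x))$. Let $J=\nabla y^*$, and let

$$\nu(x)=A^T\lambda^*(x)=-\nabla_yg(x,y^*(x)).$$

**Lemma 1 (Fixed Active Set).** *The matrix $\bar A$ of active rows does not depend on $x$. Let the columns of $Z$ be an orthonormal basis of $\mathcal T=\ker\bar A$, and put $v^*=Z(Z^THZ)^{-1}Z^Tc$. Then $\nu$ takes values in $\mathcal T^\perp$, the columns of $J$ lie in $\mathcal T$, and*

$$B+HJ+\nabla\nu=0,\qquad \nabla F=\nabla_xf+J^Tc,\qquad J^Tc=-B^Tv^*.\tag{2}$$

*The maps $H,B,c,J,\nabla\nu,v^*$ are $O(1)$-bounded and $O(1)$-Lipschitz, and $\nabla F$ is $O(1)$-Lipschitz.*

*Proof.* This is standard sensitivity analysis. Apply the implicit function theorem to the KKT equations of the constraints active at some point. Along the resulting $C^1$ solution, the multipliers and the other slacks stay positive nearby. The active set is therefore locally constant, hence constant.

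Differentiating $\nabla_yg+\nu=0$ gives the first identity. Multiplying it by $Z^T$ gives $J=-Z(Z^THZ)^{-1}Z^TB$. The remaining claims follow from this formula and $Z^THZ\succeq I/C$. □

### 2.2. The Hard Instance

In this section and the next, constants in $O(\cdot)$ are absolute. Fix a large integer $K$ and set

$$\alpha=K^{-1/2},\quad\beta=K^{-1},\quad\epsilon_0=\alpha\beta,\quad N=K^3=\epsilon_0^{-2},$$

$$E=\lceil1/\epsilon_0\rceil,\quad T=EK,\quad Q=TN,\quad M=100K^2Q^2.$$

The instance has $T$ *stages*, divided into $E$ consecutive *groups* of $K$. Stage $j$ belongs to group $e(j)$. A primed sum such as $\sum'_{m\le j}$ runs only over the group of $j$.

Each stage hides one descent direction. At that stage, the active rows are distinguished from their decoys by an offset of size $\epsilon_0^2$, which travels along a path of about $N$ constraints. The multipliers stay bounded because $N\epsilon_0^2=1$.

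**Vectors.** The vector $y$ lives in a space with orthonormal basis

$$p_j,\ u_j,\ a_j,\ w_{j,0},\dots,w_{j,N+1}\quad(j\le T),\qquad\bar p_e\quad(e\le E).$$

Put $\bar a_j=w_{j,N+1}$ and $q_j=\bar p_{e(j)}+\alpha\sum'_{m\ge j}p_m$. Let $q^e$ be $q_j$ for the first stage $j$ of group $e$. With $\omega_0=\omega_{N+1}=N^{-1/2}$ and $\omega_l=1$ otherwise, define

$$\ell_{j,l}=\omega_lw_{j,l}-\omega_{l+1}w_{j,l+1}\quad(0\le l\le N),\qquad t_j=w_{j,0}+\bar a_j+N^{-1/2}\sum_{l=1}^Nw_{j,l}.$$

Then $\langle\ell_{j,l},t_j\rangle=0$, and comparing coordinates gives

$$4w_{j,0}=t_j+\bar a_j+\sum_{l=0}^N\frac{3N-l}{\sqrt N}\,\ell_{j,l}.\tag{3}$$

The active constraints will be built from the $\ell_{j,l}$ and from

$$r_i^\pm=\pm(u_i-p_i)+2\alpha{\sum_{m\le i}}'(\bar a_m-a_m).$$

Together these vectors are linearly independent. Indeed, in a vanishing combination the $u$- and $a$-coordinates force the coefficients of all $r_i^\pm$ to be zero, and the $\ell_{j,l}$ are independent.

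For $1\le j\le T+1$, let $W_j$ be spanned by all $a_m$, all $q^e$, and the vectors $p_m,u_m,w_{m,l}$ with $m<j$. Let $r^\pm_{i,j}$ be the orthogonal projection of $r_i^\pm$ onto $W_j$. Then $r^\pm_{i,i+1}=r_i^\pm$, and for $j\le i$ in the group of $i$,

$$r^\pm_{i,j}=\mp\frac{\alpha q_j}{\|q_j\|^2}+2\alpha\Big({\sum_{m<j}}'\bar a_m-{\sum_{m\le i}}'a_m\Big).\tag{4}$$

**Constraints.** A matrix $A_0$ is formed from blocks of $M$ rows.

For each $l=0,\dots,N$ there is a *path block* $\sum_j\sigma_{j,l}\ell_{j,l}^T$. Here $\sigma_{1,l},\dots,\sigma_{T,l}\in\mathbb R^M$ are orthonormal, are orthogonal to $\mathbf 1$, and have entries of modulus at most $\sqrt{2/M}$.

For each stage $i$ and each sign there is a *decoy block*

$$\frac{\epsilon_0}{\sqrt M}\Big[\mathbf 1(r^\pm_{i,j_0})^T+\sum_{j=j_0}^i\xi_j\,(r^\pm_{i,j+1}-r^\pm_{i,j})^T\Big],\tag{5}$$

where $j_0$ is the first stage in the group of $i$. Each such block has its own vectors $\xi_j\in\mathbb R^M$, with entries in $\{1\}\cup[-K,\frac12]$. The vector $\xi_j$ is supported on $I_j$, where $I_{j_0}$ contains all $M$ rows and $I_{j+1}=\{\xi_j=1\}$. We require $|I_{i+1}|\ge M/4$.

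Up to the common scale, the rows in $I_{i+1}$ equal $r_i^\pm$, and we call them *true*. A row in $I_j\setminus I_{j+1}$ is a *decoy*. It equals $r^\pm_{i,j}+\xi(r^\pm_{i,j+1}-r^\pm_{i,j})$ for some $\xi\in[-K,\frac12]$.

Any $\sigma$'s and $\xi$'s with these properties are called *admissible*.

**Lower level.** The UL variable is $(x,\theta)\in\mathbb R^T\times\mathbb R^E$. Write $s=x/\beta$ and $s_0=1$. Fix smooth functions $\Psi,\chi:\mathbb R\to[0,1]$. The function $\Psi$ is nondecreasing, vanishes on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$. The function $\chi$ equals $1$ near $0$ and vanishes on $[\frac1{16},\infty)$. The *gates*

$$\gamma_j(s)=\Psi(s_{j-1})\,\chi\Big(\sum_{i\ge j}s_i^2\Big)$$

have first and second derivatives of norm $O(1)$. Their supports are disjoint, since on the support of $\gamma_j$ we have $s_{j-1}\ge\frac12$ and $|s_i|\le\frac14$ for all $i\ge j$. Define $\Phi=\sum_j\gamma_j(s)\Phi_j(s_j)$, where

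$$\Phi_j(s_j)=2\beta^2s_ju_j+2\alpha\beta^2\Big[\big(\sqrt{s_j^2+\alpha^2}-\alpha\big)(t_j+\bar a_j)+{\sum_{m<j}}'(t_m+\bar a_m)\Big]+\frac8Nw_{j,0}.$$

The LL variable is $(y,h,z)$. The auxiliary parts $h$ and $z$ serve to enforce Assumption 1. For $h=(h_{j,l})_{j\le T,\,0\le l\le Q}$, let

$$g_0(h)=\tfrac12\|h\|^2-\tfrac14\sum_j\sum_{l<Q}h_{j,l}h_{j,l+1}-\sum_j2^{-j}h_{j,0}.$$

By the Neumann series, the minimizer of $g_0$ has $h_{j,Q}=\kappa_j$, a fixed positive multiple of $2^{-j}$. Let $\mu$ have entries $10/\sqrt{NM}$ on the path blocks and $0$ on the decoy blocks. For a small $\tau>0$, the LL problem is to minimize

$$g=\tfrac12\|y\|^2-\langle\Phi,y\rangle+g_0(h)-4\tau\sum_jh_{j,Q}\langle w_{j,0},y\rangle+\tfrac12\|z-\tau\mu\|^2\tag{6}$$

subject to $A_0y+\tau z\le0$.

**Upper level.** Let $\operatorname{sat}$ be a smooth radial map that is the identity on the ball of radius $2$, has values of norm at most $3$, and has first and second derivatives of norm $O(1)$. Put

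$$G(s)=\sum_{j=1}^T\Big[\tfrac12\min(s_j,0)^2-\Psi(s_{j-1})(3+\arctan s_j)\Big],$$

$$S_e=\beta\sum_{e(j)=e}\Psi(s_j),\qquad\Theta_e=S_{e-1}-S_{e+1},\qquad Py=(\langle q^e,y\rangle)_{e\le E},$$

with $S_0=1$ and $S_{E+1}=0$. The UL objective is

$$f=\epsilon_0\beta\Big[G+\sum_j\gamma_js_j\Big]+\epsilon_0\sqrt{1+\|\theta-\Theta\|^2}-\langle\operatorname{sat}\theta,\operatorname{sat}Py\rangle.\tag{7}$$

### 2.3. Complexity Analysis

Below, $O_K(\cdot)$ hides constants that depend only on $K$. These bounds are uniform in $(x,\theta)$ and over all admissible choices.

**Lemma 2 (Regularity).** *There is an absolute constant $C_0$ such that, if $\tau$ is small enough in terms of $K$, every admissible instance lies in $\mathcal P(C_0)$. Moreover, the values and gradients of $F$ are within $O_K(\tau^2)$ of those of*

$$F_0=\epsilon_0\beta\Big[G+\sum_j\big(1-(\operatorname{sat}\theta)_{e(j)}\big)\gamma_js_j\Big]+\epsilon_0\sqrt{1+\|\theta-\Theta\|^2}.\tag{8}$$

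*Proof.* **Step 1: an approximate solution.** Put

$$\varphi_j=\beta^2\gamma_js_j,\qquad o_j=\frac{2\gamma_j}N+\tau\kappa_j,\qquad D_j=2\alpha\beta^2\Big(\gamma_j\sqrt{s_j^2+\alpha^2}+{\sum_{m>j}}'\gamma_m\Big)+\tau\kappa_j.$$

Let $D_j^+=D_{j+1}$ if $j+1$ is in the group of $j$, and $D_j^+=0$ otherwise. Since $s_m^2+\alpha^2\le1$ on the support of $\gamma_m$,

$$D_j-D_j^+\ge2\alpha|\varphi_j|+\tau\kappa_T.\tag{9}$$

Define

$$Y=\sum_j\big[\varphi_j(p_j+u_j)+D_j(t_j+a_j)\big],\qquad\pi_i^\pm=\frac{D_i-D_i^+}{4\alpha}\pm\frac{\varphi_i}2,\qquad\pi_{j,l}=o_j\frac{3N-l}{\sqrt N}.$$

Let $\Gamma$ be the matrix with rows $r_i^\pm$ and $\ell_{j,l}$. Then $\Gamma Y=0$, and (3) gives

$$Y+\Gamma^T\pi=\sum_j\big[2\varphi_ju_j+(D_j-o_j)(t_j+\bar a_j)+4o_jw_{j,0}\big]=\Phi+4\tau\sum_j\kappa_jw_{j,0}.\tag{10}$$

By (9), $\pi_i^\pm\ge\tau\kappa_T/(4\alpha)$.

**Step 2: the decoys are slack at $Y$.** Fix a decoy block and let $V_j=\langle r^\pm_{i,j},Y\rangle$, so that $V_{i+1}=0$. Summing (9) gives $|\langle q_j,Y\rangle|\le D_j/2$. Hence, by (4),

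$$\Big|V_j+2\alpha\sum_{m=j}^iD_m\Big|\le\frac{\alpha D_j}2\qquad(j_0\le j\le i).$$

As $D_j$ decreases within a group, we obtain $V_j\le-\alpha D_j$ and $V_j\le V_{j+1}\le0$. So for $\xi\le\frac12$,

$$V_j+\xi(V_{j+1}-V_j)\le\tfrac12(V_j+V_{j+1})\le-\tfrac12\alpha\tau\kappa_T.\tag{11}$$

**Step 3: the exact solution.** We look for a KKT point whose active rows are the path rows and the true rows. For an unknown vector $\tilde\pi$, take the multiplier $\lambda$ to be

- $\mu+\sum_j\tilde\pi_{j,l}\sigma_{j,l}$ on path block $l$;
- $\tilde\pi_i^\pm\sqrt M/(\epsilon_0|I_{i+1}|)$ on each true row of block $(i,\pm)$;
- zero on the decoys.

Then $A_0^T\lambda=\Gamma^T\tilde\pi$. Stationarity in $z$ gives $z=\tau(\mu-\lambda)$, which vanishes on the decoys. Stationarity in $h$ gives $h_{j,Q}=\kappa_j+\tau\kappa'\langle w_{j,0},y\rangle$ for a constant $\kappa'=O(1)$. Stationarity in $y$ and the active constraints now read

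$$(I-\tau^2R_1)y+\Gamma^T\tilde\pi=\Phi+4\tau\sum_j\kappa_jw_{j,0},\qquad\Gamma y=\tau^2R_2\tilde\pi .$$

Here $R_1$ and $R_2$ do not depend on $(x,\theta)$. We have $\|R_1\|=O(1)$, and $R_2$ is diagonal with entries in $[1,4/\epsilon_0^2]$.

Since $\Gamma$ has full row rank, this is an $O_K(\tau^2)$ perturbation of a nonsingular system. By (10), the unperturbed solution is $(Y,\pi)$. The right-hand side and its derivative are bounded. Thus $(y,\tilde\pi)=(Y,\pi)+O_K(\tau^2)$, and likewise for first derivatives.

The margins in Steps 1 and 2 are of order $\tau$. For small $\tau$, the true rows therefore have positive multipliers and the decoys are strictly slack. At most one gate is nonzero, so

$$\sum_j|\tilde\pi_{j,l}|\le6/\sqrt N+O_K(\tau).$$

Since $6\sqrt2<10$, every path multiplier lies in $(0,20/\sqrt{NM})$. We have found the KKT point, and it is strictly complementary. The columns $\tau I$ make all constraint rows linearly independent. This proves Assumption 1. Formula (8) follows from $(PY)_e=\epsilon_0\beta\sum_{e(j)=e}\gamma_js_j$.

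**Step 4: the constants.** The path multipliers have total norm $O(1)$. For all but two indices $i$ we have $\tilde\pi_i^\pm=O_K(\tau)$, and for those two $\tilde\pi_i^\pm=O(\beta^2)$. Block $(i,\pm)$ has multiplier norm at most $2\tilde\pi_i^\pm/\epsilon_0$. Hence $\|\lambda\|=O(1)$.

The path blocks together have operator norm at most $2$. Since $\|r_i^\pm\|^2\le10$, the $2K$ decoy blocks of one group have squared Frobenius norm $O(K\cdot\epsilon_0^2K^2)=O(1)$. Different groups act on orthogonal subspaces, so $\|A\|=O(1)$.

The LL Hessian is constant, with spectrum in $[\frac14,2]$. For $|s_j|\le\frac14$, the vectors $\Phi_j,\Phi_j',\Phi_j''$ have norm $O(\beta^2)$. This uses $\alpha\sqrt K=1$ and the bound $1/\alpha$ on the second derivative of $\sqrt{s^2+\alpha^2}$. The gates have disjoint supports, so the first two $x$-derivatives of $\Phi$ are $O(1)$.

The gradients of the three terms of (7) have Lipschitz constants $O(\epsilon_0/\beta)$, $O(\epsilon_0K)$ and $O(1)$. For the second term, note that $\Theta$ has $x$-Jacobian of norm $O(\sqrt K)$, and that $\langle\zeta,\Theta\rangle$ has a diagonal $x$-Hessian of norm $O(K)$ when $\|\zeta\|\le1$. Both $\nabla_yf$ and the LL solution are $O(1)$. Finally, the initial gap is $O(\epsilon_0\beta T+\epsilon_0)=O(1)$. □

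**Lemma 3 (Large Gradients).** *There is an absolute constant $c_0>0$ such that, for large $K$, we have $\|\nabla F_0\|>c_0\epsilon_0$ whenever $x_T=0$.*

*Proof.* Suppose that $\|\nabla F_0\|\le c_0\epsilon_0$. The $\theta$-gradient gives $\|\theta-\Theta\|=O(c_0+\beta)$. Let $j$ be the first index with $s_j<1$. Then

$$\partial_{s_j}G=\min(s_j,0)-\frac1{1+s_j^2}-\Psi'(s_j)(3+\arctan s_{j+1})\le-\tfrac12-\Psi'(s_j),\tag{12}$$

where the $\Psi'$ terms are absent if $j=T$.

Consider the terms of the sum in (8). Those with index below $j$ vanish near $s$, and those with index above $j+1$ do not depend on $s_j$. Term $j+1$ has $s_j$-derivative at most $4\cdot\frac14\Psi'(s_j)$, which (12) absorbs.

Term $j$ matters only on the support of $\gamma_j$. There $\Psi(s_i)=1$ for $i<j$ and $\Psi(s_i)=0$ for $i\ge j$. Thus $\Theta_{e(j)}=1$ and $\|\Theta\|\le\sqrt2$. So $\operatorname{sat}\theta=\theta$, and the derivative of term $j$ is $O(c_0+\beta)$.

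The square root in (8) contributes $O(\epsilon_0\|\theta-\Theta\|)$ to the $x_j$-derivative. Altogether,

$$\partial_{x_j}F_0\le\epsilon_0\big(-\tfrac12+O(c_0+\beta)\big),$$

which is a contradiction for small $c_0$ and large $K$. □

The next lemma lets an adversary choose admissible blocks after seeing the queries.

**Lemma 4 (Balancing).**

*(a) Given at most $M/2$ vectors in $\mathbb R^M$, some unit vector orthogonal to them has all entries of modulus at most $\sqrt{2/M}$.*

*(b) Given at most $Q$ vectors in $\mathbb R^I$, some $\xi$ orthogonal to them has all entries in $\{1\}\cup[-K,\frac12]$, and at least $\frac K{K+1}|I|-2Q(Q+1)(K+1)$ entries equal to $1$.*

*Proof.* (a) Intersect $[-1,1]^M$ with the orthogonal complement of the given vectors. A vertex has at least $M/2$ entries $\pm1$. Normalize it.

(b) Write the orthogonality conditions as $\sum_{r\in I}\xi_rz_r=0$ with $z_r\in\mathbb R^Q$. Successively remove $2(Q+1)(K+1)$ index sets, each a maximum-volume basis chosen from the remaining $z_r$ for their span. A set is empty if that span is zero. Let $I'$ be what is left. By Cramer's rule, every $z_r$ with $r\in I'$ is a combination of each removed basis with coefficients in $[-1,1]$.

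Take a vertex of the nonempty polytope

$$\Big\{\xi\in[-K,1]^{I'}:\ \sum\xi_rz_r=0,\ \sum\xi_r=0\Big\}.$$

At most $Q+1$ entries lie strictly between $-K$ and $1$. Raise them to $1$. The sum of the entries is now nonnegative, so at least a fraction $K/(K+1)$ of them equal $1$.

The rounding error is a combination of the $z_r$, $r\in I'$, whose coefficients have total modulus at most $(Q+1)(K+1)$. Cancel an equal share of it on each removed basis. This assigns coefficients in $[-\frac12,\frac12]$ to the removed indices. □

Applying (b) at most $K$ times, starting from $M$ rows, leaves at least $M/3-8K^2Q^2\ge M/4$ true rows, as admissibility requires.

**Theorem 1 (Lower Bounds).** *There are absolute constants $C_0,c_1>0$ such that the following holds for all small $\epsilon$.*

*(a) Every deterministic method that makes at most $c_1\epsilon^{-11/3}$ queries fails to output an $\epsilon$-stationary point of some problem in $\mathcal P(C_0)$.*

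*(b) If the method is given the active set, the same holds with $c_1\epsilon^{-3}$ queries.*

*In both cases $g$ is quadratic in the LL variable, and the dimensions are polynomial in $1/\epsilon$.*

*Proof.* (a) Choose $K=\Theta(\epsilon^{-2/3})$ with $c_0\epsilon_0\ge2\epsilon$, and then $\tau$ small enough for Lemma 2 and for $\|\nabla F-\nabla F_0\|\le\epsilon$. Since $Q\ge K^{11/2}=\Omega(\epsilon^{-11/3})$, it suffices to defeat a method that makes $Q$ queries.

Embed $x$ and $(y,h)$ by linear isometries into spaces with $2Q+1$ additional dimensions each. Extend $\frac12\|y\|^2+\frac12\|h\|^2$ to half the squared norm of the larger space. This preserves the conclusions of Lemmas 2 and 3. The variables $\theta$ and $z$ are not rotated.

The adversary fixes the isometries on growing subspaces, and fixes the $\sigma$'s and $\xi$'s one at a time. Each new direction or vector is chosen orthogonal to the corresponding parts of all queries made so far. The extra dimensions and Lemma 4 make this possible while keeping the instance admissible. In the final instance, every query therefore has zero component along everything that was unfixed when it was made.

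Write the query number as $t=(j-1)N+l+1$, with $0\le l<N$. Before query $t$, the adversary has fixed exactly:

- the directions of $x_1,\dots,x_{j-1}$;
- the subspace $W_j+\operatorname{span}(w_{j,0},\dots,w_{j,l})$;
- all directions $h_{m,\cdot}$ for $m\le j$, and $h_{m,0},\dots,h_{m,t-1}$ for $m>j$;
- all $\sigma_{m,\cdot}$ and $\xi_m$ with $m<j$, and $\sigma_{j,0},\dots,\sigma_{j,l-1}$.

We claim that the answer is determined once $\sigma_{j,l}$ and the directions $h_{m,t}$, $m>j$, are also fixed.

*Products with $A$ and $A^T$.* In the path blocks, $\langle\ell_{m,l'},y\rangle=0$ unless $m<j$, or $m=j$ and $l'\le l$. Also, $\lambda$ is orthogonal to every unfixed $\sigma_{m,l'}$, and the other $\sigma$'s multiply fixed vectors $\ell_{m,l'}$.

In (5), the vector $r^\pm_{i,j_0}$ and the increments with index below $j$ lie in $W_j$. An increment with index $m\ge j$ is orthogonal to $W_j$ and to $w_{j,0},\dots,w_{j,N}$, hence to $y$. Its vector $\xi_m$ is orthogonal to $\lambda$. So it contributes to neither product.

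*Derivatives of $f$ and $g$.* Consider any point whose unfixed coordinates vanish. There $\gamma_m=0$ for $m>j$. All gates, and $\Theta$, have zero derivative in $s_i$ for $i\ge j$.

The bracket in (7) has $s_j$-derivative $-\Psi(s_{j-1})+\gamma_j=0$, and zero derivative in later coordinates. Also $\nabla_yf\in W_1$.

For $g$, the vector $\Phi$ lies in $W_j+\operatorname{span}(w_{j,0})$, and

$$\partial_{s_j}g=-2\beta^2\gamma_j\langle u_j,y\rangle=0.$$

For $m>j$, the coupling $h_{m,Q}\langle w_{m,0},y\rangle$ is a product of two unfixed coordinates.

Hence the only unfixed directions that occur in $\nabla f$ or $\nabla g$ are the $h_{m,t}$. This holds on the whole subspace where the unfixed coordinates vanish. Since $d$ lies in that subspace, it holds for $\nabla^2g\,d$ too. The claim follows.

After the last query, the adversary fixes the direction of $x_T$ orthogonal to the output as well, and completes the instance. The output has $x_T=0$. By Lemmas 2 and 3, its gradient has norm greater than $\epsilon$.

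(b) Now take an integer $T=\Theta(1/\epsilon)$ with $\epsilon_0:=1/T\ge4\epsilon$. Set $N=T^2$, $Q=TN$, $M=6Q$ and $s=x$. Keep only the path blocks, and drop $h$ and $\theta$. Let $\varphi_j=\epsilon_0^2\gamma_j\sin(x_j/\epsilon_0)$, and let $G_2$ be $G$ with $\Psi^2$ in place of $\Psi$. Define

$$g=\tfrac12\|y\|^2-3\sum_j\varphi_j\langle\bar a_j,y\rangle+\tfrac12\|z-\tau\mu\|^2,\qquad f=\epsilon_0G_2+\sum_j\gamma_j\big(\varphi_j-\operatorname{sat}\langle w_{j,0},y\rangle\big).$$

The $\varphi_j$ have disjoint supports and $O(1)$ first and second derivatives. We also have

$$3\bar a_j=t_j-\sum_l\frac{N+l}{\sqrt N}\,\ell_{j,l}.$$

Step 3 of Lemma 2 gives $y=\sum_j\varphi_jt_j+O_T(\tau^2)$, with all multipliers in $(0,20/\sqrt{NM})$. So the instance lies in $\mathcal P(C_0)$, after enlarging $C_0$ if needed. Every constraint is active, so the active set reveals nothing.

Up to $O_T(\tau^2)$ in value and gradient, $F=\epsilon_0G_2$. By (12) for $\Psi^2$, we have $\|\nabla F\|>\epsilon$ when $x_T=0$.

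The adversary of (a) applies. At points whose unfixed coordinates vanish, we have $\varphi_j=0$, $\langle\bar a_j,y\rangle=0$, and $\partial_{x_j}f=-\epsilon_0\Psi(s_{j-1})^2+\epsilon_0\gamma_j^2=0$. Thus $Q=T^3$ queries do not suffice. □

**Remark 2.** The iteration bound of [1] holds on these instances. By Theorem 1(a), any implementation of that scheme in our model which keeps $O(\epsilon^{-2})$ outer iterations must, in the worst case, spend $\Omega(\epsilon^{-5/3})$ queries per iteration on average.

## 3. MATCHING ALGORITHMS

We return to a general problem in $\mathcal P(C)$ and to the notation of Section 2.1. We use two standard facts [20].

First, accelerated gradient descent on a smooth strongly convex function with condition number $\kappa$ reduces the distance to the minimizer by a factor $\delta$ in $O(\sqrt\kappa\log(2\kappa/\delta))$ steps. Second, if $\phi\ge0$ everywhere and $\nabla\phi$ is $L$-Lipschitz, then

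$$\|\nabla\phi(x)\|^2\le2L\phi(x).\tag{13}$$

### 3.1. Augmented Lagrangian Estimates

**Lemma 5 (Estimates without the Active Set).** *Let $\delta\le1$, and let $\|x\|$ and $1/\delta$ be at most polynomial in $1/\epsilon$.*

*(a) The point $y^*(x)$ can be computed to accuracy $\delta$ with $\tilde O(\delta^{-1})$ queries. So can $F(x)$, $\nu(x)$, $c(x)$, $\nabla_xf(x,y^*(x))$, and the product of $H(x)$, $B(x)$ or $B(x)^T$ with a unit vector.*

*(b) For a given vector $a$, the product $J(x)^Ta$ can be computed to accuracy $\delta\|a\|$ with $\tilde O(\delta^{-2})$ queries.*

*Proof.* For $\|q\|\le\eta\le1$, let $y_q$ minimize the tilted augmented Lagrangian at multiplier zero,

$$g(x,y)+\langle q,y\rangle+\frac{\|(Ay-b)_+\|^2}{2\eta^2}.$$

Its condition number is $O(\eta^{-2})$. So $y_q$ can be computed to any polynomially small error with $\tilde O(1/\eta)$ queries.

Put $e=y_q-y^*(x)$ and $\tilde\lambda=(Ay_q-b)_+/\eta^2$. Define

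$$\phi_1(x')=\tilde\lambda^T(b-Ay^*(x')),\qquad\phi_2(x')=C\eta^2\|\tilde\lambda\|-\langle\nu(x'),e\rangle .$$

Both are nonnegative for all $x'$. For $\phi_2$, this holds because the fixed active set gives $\langle\nu(x'),e\rangle=\lambda^*(x')^T(Ay_q-b)$.

Subtract the stationarity conditions of $y_q$ and $y^*(x)$, and take the inner product with $e$. This gives

$$\|e\|^2/C+\eta^2\|\tilde\lambda\|^2+\phi_1(x)+\phi_2(x)\le\eta\|e\|+C\eta^2\|\tilde\lambda\|.$$

Thus $\|e\|=O(\eta)$ and $\phi_1(x),\phi_2(x)=O(\eta^2)$. The first bound proves (a).

Let $w=A^T\tilde\lambda-\nu(x)$. Stationarity gives $w=-q-He+O(\eta^2)=O(\eta)$. By Lemma 1, $\nabla\phi_1=-J^Tw$ and $\nabla\phi_2=-\nabla\nu^Te$, and both are $O(\eta)$-Lipschitz. By (13), both are $O(\eta^{3/2})$ at $x$. Using (2),

$$J^Tq=-J^THe+O(\eta^{3/2})=B^Te+O(\eta^{3/2}).$$

For a unit vector $a$, subtract the cases $q=\eta a$ and $q=0$ to obtain

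$$J^Ta=B^T(y_{\eta a}-y_0)/\eta+O(\sqrt\eta).$$

Taking $\eta=\Theta(\delta^2)$ proves (b). □

Using Lemma 5(b) at every gradient step would cost $\tilde O(\epsilon^{-4})$. The next two methods save queries by reusing work.

### 3.2. Unknown Active Set

Let $V\ge1$ be an $O(1)$ bound on $\|v^*\|$. We maintain an anchor $x_0$ and a guess $v$ for $v^*(x_0)$, with $\|v\|\le V$. A subscript $0$ denotes evaluation at $x_0$. Define

$$\rho(x)=H_0(y^*(x)-y_0^*)+\nu(x)-\nu_0+B_0(x-x_0),\qquad\hat F(x)=F(x)-\langle v_0^*-v,\rho(x)\rangle .$$

By (2), both $\rho$ and $\nabla\rho$ vanish at $x_0$. Let $L\ge1$ be an $O(1)$ Lipschitz constant for $\nabla\rho$, $\nabla F$ and $\nabla\hat F$.

Since $v_0^*\in\mathcal T$ and $c_0-H_0v_0^*\in\mathcal T^\perp$, we have $\nabla\rho^Tv_0^*=J^Tc_0-J_0^Tc_0$. The unknown vector $v_0^*$ therefore drops out of the model gradient:

$$\nabla\hat F=\nabla_xf+J_0^Tc_0+(B_0-B)^Tv+J^T\big[c-c_0+(H_0-H)v\big].\tag{14}$$

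Set $r=\epsilon^{2/3}$, $\gamma=\epsilon/(32r)$ and $S=\lceil4Lr/\epsilon\rceil$.

**Algorithm 1** Implicit gradient descent with a learned adjoint

Start from $x_0=0$ and $v=0$, and repeat the following round.

1. Estimate $J_0^Tc_0$ to accuracy $\epsilon/16$. Set $x\leftarrow x_0$.
2. Repeat $S$ times:
   - Compute $p$ with $\|p-\nabla\hat F(x)\|\le\epsilon/8$, using (14).
   - If $\|p\|\le3\epsilon/8$, go to Step 4. Otherwise set $x\leftarrow x-(r/S)\,p/\|p\|$.
3. Estimate $F(x_0)-F(x)$ to accuracy $\epsilon r/32$. If the estimate is at least $\epsilon r/16$, *accept*: set $x_0\leftarrow x$ and end the round. Otherwise let $z=\rho(x)/r^2$ and go to Step 5.
4. Compute $\bar p$ with $\|\bar p-\nabla F(x)\|\le\epsilon/16$. If $\|\bar p\|\le15\epsilon/16$, output $x$. Otherwise let $z=\nabla\rho(x)\bar p/(r\|\bar p\|)$.
5. *Reject*: compute $\hat z$ with $\|\hat z-z\|\le\gamma/(4V)$. Replace $v$ by $v+\gamma\hat z/(8L^2)$, rescaled to norm $V$ if its norm exceeds $V$.

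**Theorem 2 (Unknown Active Set).** *On $\mathcal P(C)$, Algorithm 1 outputs an $\epsilon$-stationary point after $\tilde O(\epsilon^{-11/3})$ queries.*

*Proof.* Any output is $\epsilon$-stationary by Step 4.

*Cost of a round.* Within a round $\|x-x_0\|\le r$, so the bracket in (14) has norm $O(r)$. By Lemma 5, each of the $S=O(\epsilon^{-1/3})$ inner steps costs $\tilde O(1/\epsilon+r^2/\epsilon^2)=\tilde O(1/\epsilon)$. Steps 1, 3 and 4 cost $\tilde O(\epsilon^{-2})$.

Step 5 needs either $\rho(x)$ to accuracy $\Theta(\epsilon r)$, or a directional derivative of $\rho$ to accuracy $\Theta(\epsilon)$. The latter is given by a difference quotient with step $\Theta(\epsilon)$ and values accurate to $\Theta(\epsilon^2)$. So a round costs $\tilde O(\epsilon^{-2})$.

*Accepted rounds.* Each lowers $F$ by at least $\epsilon r/32$, so there are $O(1/(\epsilon r))$ of them. In particular $\|x\|=O(1/\epsilon)$ throughout, as Lemma 5 requires. Each raises the potential $\|v-v^*(x_0)\|^2$ by at most $O(r)$.

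*Rejected rounds.* We claim that

$$\|z\|\le L,\qquad\langle v_0^*-v,z\rangle\ge\gamma.\tag{15}$$

The first bound holds because $\rho$ and $\nabla\rho$ vanish at $x_0$.

Suppose the rejection comes from Step 3. Each inner step has length $r/S\le\epsilon/(4L)$ and starts with slope at most $-\epsilon/4$. Hence $\hat F(x)\le F(x_0)-\epsilon r/8$. The failed test gives $F(x)\ge F(x_0)-3\epsilon r/32$. Thus $F(x)-\hat F(x)\ge\epsilon r/32$, which is (15).

Suppose it comes from Step 4. Then $\|\nabla\hat F(x)\|\le\epsilon/2$, while $\langle\nabla F(x),\bar p/\|\bar p\|\rangle\ge7\epsilon/8$. This again gives (15).

It follows that $\langle v_0^*-v,\hat z\rangle\ge\gamma/2$ and $\|\hat z\|\le2L$. So Step 5 lowers the potential by at least $\gamma^2/(16L^2)=\Omega(r)$.

The potential is nonnegative and starts at $O(1)$. Hence there are $O(1/(\epsilon r))=O(\epsilon^{-5/3})$ rounds in total. □

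### 3.3. Known Active Set

**Theorem 3 (Known Active Set).** *If the active set is given, a deterministic method finds an $\epsilon$-stationary point on $\mathcal P(C)$ with $\tilde O(\epsilon^{-3})$ queries.*

*Proof.* Products with $\bar A$ and $\bar A^T$ are now available. Run normalized gradient descent on $F$ with step length $\epsilon/(4L)$ and gradient error at most $\epsilon/8$. Stop when the estimate has norm at most $3\epsilon/8$. This takes $O(\epsilon^{-2})$ steps. Divide them into phases of $\lceil1/\epsilon\rceil$ steps. It suffices to supply the gradients of one phase with $\tilde O(\epsilon^{-2})$ queries.

Number the steps of a phase $t=0,1,\dots$, and let $\xi>0$ be a small constant. Evaluate $H_t,B_t,c_t$ and $\nabla_xf$ at a point within $\xi\epsilon$ of $y^*(x_t)$. This costs $\tilde O(1/\epsilon)$ per step.

For $t\ge1$, let $d_t$ be the largest power of two dividing $t$, and call $t'=t-d_t$ the *parent* of $t$. Put $d_0=\lceil1/\epsilon\rceil$ and $N_t=d_t\log(2d_0)/(\xi^2\epsilon)$. Define

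$$v_0=(H_0+N_0^2\bar A^T\bar A)^{-1}c_0,$$

$$v_t=v_{t'}+(H_t+N_t^2\bar A^T\bar A)^{-1}\big[c_t-c_{t'}-(H_t-H_{t'})v_{t'}\big].$$

By induction, $c_t-H_tv_t\in\mathcal T^\perp$.

If $(H_t+N_t^2\bar A^T\bar A)u=a$, then $\|u\|=O(\|a\|)$ and $\|\bar Au\|=O(\|a\|/N_t)$. The bracket above has norm $O(\epsilon d_t)(1+\|v_{t'}\|)$. A chain of parents has $O(\log(2d_0))$ members, whose values $d_t$ sum to $O(1/\epsilon)$. Therefore

$$\|v_t\|=O(1),\qquad\|\bar Av_t\|=O(\xi^2\epsilon^2).$$

Apply (13) to the nonnegative function $C\|\bar Av_t\|-\langle\nu(\cdot),v_t\rangle$. This gives $\|\nabla\nu^Tv_t\|=O(\xi\epsilon)$. By (2), at $x_t$,

$$J^Tc=J^THv_t+O(\xi\epsilon)=-B_t^Tv_t+O(\xi\epsilon).$$

For small $\xi$, the estimate $\nabla_xf-B_t^Tv_t$ is accurate enough.

Each linear system can be solved to accuracy $\epsilon^3$ with $\tilde O(N_t)$ queries. Along a chain of parents these errors grow by at most $\prod(1+O(\epsilon d_t))=O(1)$, so they are negligible. Finally, $\sum_td_t=\tilde O(1/\epsilon)$, and a phase costs $\tilde O(\epsilon^{-2})$. □

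## 4. CONCLUSION

On $\mathcal P(C)$, for every sufficiently large constant $C$, deterministic matrix-free methods have dimension-free complexity $\tilde\Theta(\epsilon^{-3})$ when the active set is given and $\tilde\Theta(\epsilon^{-11/3})$ when it is not. Relative to the iteration bound of [1], counting products costs a factor $\epsilon^{-1}$. Not knowing the active set costs a further factor $\epsilon^{-2/3}$, even though that set never changes.

The instances for the $\epsilon^{-11/3}$ bound have exponentially small complementarity margins, and all our hard instances have badly conditioned active rows. The assumptions of [1] allow both, and our results do not exclude faster rates that depend on these quantities. The lower bounds also do not cover randomized methods or access to full Hessian matrices. Whether either of these reduces the exponent $11/3$ remains open.
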